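\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Short proofs of a priori error estimates for one-parameter Lagrange and POD reduced order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the a priori error estimates of Hannukainen and Toresen for Lagrange and proper orthogonal decomposition (POD) reduced order models of a one-parameter elliptic problem. The discrete problem is $(A_0+yA_1)x(y)=b$ for $|y|<1$, where the matrices are symmetric, $A_0>0$, and $0\le A_1\le(1-r)A_0$ with $0<r<1$. We show that the span of $N$ snapshots contains the result of $N$ steps of a preconditioned Richardson iteration. Consequently, any $N$ distinct snapshot points give a Lagrange model with relative energy error at most $(1-r)^N$ for every $y$. This implies their main estimate, removes its condition on the point spacing, and replaces its sub-exponential rate by an exponential one. Their estimates in terms of best polynomial approximation and POD singular values assume a Marcinkiewicz--Zygmund inequality. Under the same assumptions we obtain both, with improved constants, from a single triangle inequality.
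\end{abstract}

\section{Introduction}

Parametric partial differential equations often have to be solved for many values of the parameter. A reduced order model (ROM) lowers the cost of each solution by replacing the finite element space with a small subspace built from precomputed solutions, called snapshots. The Lagrange method uses the span of the snapshots. Proper orthogonal decomposition (POD) uses the dominant singular vectors of the snapshot matrix. A priori error analysis asks how the accuracy of these models depends on the snapshot points, see \cite{MaPaTu,KaVo,CoDe}.

Hannukainen and Toresen \cite{HT} study this question for a symmetric coercive problem that is affine in one parameter $y\in(-1,1)$. Their main error estimate \cite[Corollary~5.2]{HT} concerns the Lagrange ROM with sufficiently dense, but otherwise arbitrary, snapshot points. For $N$ equidistant points its bound decays like $(1-r)^{c\sqrt N}$, where $r$ is the coercivity constant. It is derived from a bound by the best polynomial approximation error \cite[Theorem~5.1]{HT}, which has a counterpart for POD \cite[Theorem~5.2]{HT}. The proofs rest on a polynomial approximation operator, whose existence and stability are obtained from a singular value decomposition. The rate further requires a quadrature error estimate, an inverse inequality for polynomials, an eigenvector expansion of the solution, and the best uniform approximation of $(t-c)^{-1}$.

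This article proves all three estimates by elementary linear algebra. For the main estimate, we fix $y$ and take one Richardson step per snapshot point, with the system matrix at that point as the preconditioner. Each step stays in the span of the snapshots and multiplies the energy error by at most $1-r$. Under Assumption~\ref{ass:model} below, the solution $x$ and its Lagrange approximation $\tilde x$ therefore satisfy
\begin{equation}\label{eq:intro}
\|x(y)-\tilde x(y)\|_{A(y)}\le(1-r)^N\|x(y)\|_{A(y)}
\end{equation}
for any $N$ distinct snapshot points and every $y\in(-1,1)$. None of the tools listed above is used. For the other two estimates we keep the Marcinkiewicz--Zygmund (MZ) hypothesis of \cite{HT}, and apply it to the component of a polynomial that is orthogonal to the reduced subspace.

The earlier work closest to \eqref{eq:intro} is on Krylov methods. The Lagrange subspace is a rational Krylov space \cite[Lemma~2]{DaHo}, and geometric error bounds for such spaces are well known \cite{BeRe,Gu,DaHo}. They are obtained by passing to a scalar rational approximation problem with prescribed poles, and then constructing and estimating an approximant. Our argument has no such step. Li, Zikatanov and Zuo \cite[Theorem~2.3]{LiZiZu} bound a ROM error by that of the conjugate gradient method, but their subspace is generated by one fixed preconditioner and not by snapshots. Changing the shifted preconditioner at every step is the idea of the flexible solvers in \cite{GuZhLi,SaBaKi}. The contraction factor of a Richardson step is classical \cite{Saad}; for variable preconditioners see \cite{KnLa}. Our contribution is to combine these ideas into a direct proof of the Lagrange ROM estimate. We claim neither priority for geometric convergence in rational Krylov spaces nor optimality of the rate $1-r$.

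The earlier work closest to the other two estimates is on weighted least squares \cite{CoDaLe,Gr,Ad}, including its vector-valued form \cite{CoMi}. We verify that the operator of \cite{HT} is the weighted least-squares projection. The shortest route to \cite[Theorem~5.1]{HT} that we know from existing results is thus to construct this projection, check that its values lie in the snapshot subspace, and prove its quasi-optimality as in \cite[Lemma~5.1]{Ad}. We reach the same constant without constructing an approximation. Here the saving is more modest, and the underlying principle is that of sampling inequalities \cite{RiScZw}.

The article is organised as follows. Section~\ref{sec:model} introduces the model problem. Section~\ref{sec:review} recalls the two ROMs and states the results of \cite{HT}. Section~\ref{sec:approx} contains the approximation lemmas, and Section~\ref{sec:error} the error estimates. Section~\ref{sec:concl} concludes. No result of \cite{HT} is used in the proofs.

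\section{Model problem}\label{sec:model}

The problem in \cite{HT} is to find $u(y)\in H_0^1(\Omega)$ such that
\[
a_0(u(y),v)+y\,a_1(u(y),v)=L(v)\quad\text{for all }v\in H^1_0(\Omega).
\]
Here $L$ is a bounded linear functional, the bilinear forms are symmetric and continuous, $a_0$ is coercive, and $0\le a_1(v,v)\le(1-r)a_0(v,v)$. A conforming finite element discretization leads to the system
\begin{equation}\label{eq:system}
A(y)x(y)=b,\qquad A(y)=A_0+yA_1,\qquad y\in(-1,1),
\end{equation}
with $b\in\mathbb R^m$. We use only the following properties, which the matrices inherit from the forms. They are assumed throughout.

\begin{assumption}\label{ass:model}
The matrices $A_0,A_1\in\mathbb R^{m\times m}$ are symmetric, $A_0$ is positive definite, and for some $0<r<1$,
\[
0\le v^TA_1v\le(1-r)\,v^TA_0v\quad\text{for all }v\in\mathbb R^m.
\]
\end{assumption}

For a symmetric positive definite matrix $M$, write $(v,w)_M=v^TMw$ and $\|v\|_M^2=(v,v)_M$. Let $C>0$ be any constant with $v^TA_1v\le C\,v^TA_0v$ for all $v$, such as the continuity constant of $a_1$ used in \cite{HT}. Then
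\begin{equation}\label{eq:equiv}
r\|v\|_{A_0}^2\le\|v\|_{A(y)}^2\le(1+C)\|v\|_{A_0}^2\quad\text{for }|y|\le1.
\end{equation}
In particular, $x$ is defined and continuous on $[-1,1]$. For continuous $f:[-1,1]\to\mathbb R^m$ we set
\[
\|f\|_{L^2}^2=\int_{-1}^1\|f(y)\|_{A_0}^2\,dy,\qquad
\|f\|_{L^\infty}=\max_{|y|\le1}\|f(y)\|_{A_0}.
\]
The spaces of scalar and $\mathbb R^m$-valued polynomials of degree at most $n$ are denoted by $\mathcal P^n$ and $\mathcal P^n(\mathbb R^m)$.

\section{Review of subspace methods}\label{sec:review}

This section defines the reduced models and records the estimates that are to be proved.

\subsection{Subspace methods}

The Galerkin solution $\tilde x_V(y)$ of \eqref{eq:system} in a subspace $V\subset\mathbb R^m$ is the $A(y)$-orthogonal projection of $x(y)$ onto $V$. Hence
\begin{equation}\label{eq:best}
\|x(y)-\tilde x_V(y)\|_{A(y)}=\min_{v\in V}\|x(y)-v\|_{A(y)}.
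\end{equation}
Let $P$ be the $A_0$-orthogonal projection onto the $A_0$-orthogonal complement of $V$. It does not depend on $y$, and $\|Px(y)\|_{A_0}$ is the $A_0$-distance from $x(y)$ to $V$. By \eqref{eq:equiv} and \eqref{eq:best},
\begin{equation}\label{eq:cea}
\|x(y)-\tilde x_V(y)\|_{A_0}\le\kappa\|Px(y)\|_{A_0},\qquad \kappa=\Big(\frac{1+C}{r}\Big)^{1/2}\ge1.
\end{equation}

\subsection{Lagrange and POD subspaces}

Let $y_1,\dots,y_N\in(-1,1)$ be distinct snapshot points, in any order, and set
\[
V_0=\{0\},\qquad V_i=\operatorname{span}\{x(y_1),\dots,x(y_i)\}.
\]
The Lagrange ROM is the Galerkin solution in $V_N$, denoted by $\tilde x$.

Given positive weights $w_1,\dots,w_N$, let $\tilde X\in\mathbb R^{m\times N}$ have the columns $\sqrt{w_i}\,x(y_i)$. Let $\tilde X_k$ be a best rank $k$ approximation of $\tilde X$ in the operator norm from $\|\cdot\|_2$ to $\|\cdot\|_{A_0}$, and let $\sigma_{k+1}$ be its error. Thus
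\begin{equation}\label{eq:sigma}
\|(\tilde X-\tilde X_k)\eta\|_{A_0}\le\sigma_{k+1}\|\eta\|_2\quad\text{for all }\eta\in\mathbb R^N.
\end{equation}
The POD ROM is the Galerkin solution in the range $V_{\rm POD}$ of $\tilde X_k$, denoted by $\tilde x_{\rm POD}$.

\subsection{The estimates of Hannukainen and Toresen}\label{sec:HT}

These estimates involve a polynomial degree $n$, and all of them are stated for points and weights that satisfy the following assumption.

\begin{assumption}\label{ass:weights}
The weights are positive, $\sum_{i=1}^Nw_i=2$, and $(p,q)_D=\sum_{i=1}^Nw_ip(y_i)q(y_i)$ is an inner product on $\mathcal P^n$.
\end{assumption}

As the points are distinct, the last condition is equivalent to $n+1\le N$. Define
\begin{equation}\label{eq:e}
e=\max_{q\in\mathcal P^n\setminus\{0\}}\bigg|1-\frac{(q,q)_D}{\int_{-1}^1q(y)^2\,dy}\bigg|.
\end{equation}
The MZ condition is $e<1$. When it holds, put $C_{\rm s}(n)=\sqrt{(2n+2)/(1-e)}$.

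The main estimate \cite[Corollary~5.2]{HT} reads
\begin{equation}\label{eq:HTrate}
\|x-\tilde x\|_{L^2}\le\kappa\bigg(\sqrt2+\frac{\sqrt{2(n+1)}}{1-\delta}\bigg)\frac4{r^2}(1-r)^{n+1}\|x(0)\|_{A_0},
\end{equation}
provided that $\delta=2C_{\rm inv}hn^2<1$. Here $h$ is the largest cell length when $(-1,1)$ is cut midway between neighbouring snapshot points, and $C_{\rm inv}>0$ is the constant in the $L^2$ inverse inequality for polynomials. For Gaussian points, \eqref{eq:HTrate} holds with $\delta=0$ and any $n\le N-1$ \cite[Corollary~5.1]{HT}.

If $e<1$, then \cite[Theorems~5.1 and~5.2]{HT} state that
\begin{align}
\|x-\tilde x\|_{L^2}&\le\kappa\big(\sqrt2+C_{\rm s}(n)\big)\min_{q\in\mathcal P^n(\mathbb R^m)}\|x-q\|_{L^\infty},\label{eq:HTpoly}\\
\kappa^{-1}\|x-\tilde x_{\rm POD}\|_{L^2}&\le\sqrt2\,\|x-\Pi_nx\|_{L^2}+C_{\rm s}(n)\,\sigma_{k+1}.\label{eq:HTpod}
\end{align}
The operator in \eqref{eq:HTpod} is $(\Pi_nf)(y)=\sum_i\alpha_i(y)f(y_i)$. Its coefficients are given in \cite{HT} by a pseudoinverse. That is, they minimise $\sum_i\alpha_i(y)^2/w_i$ subject to
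\begin{equation}\label{eq:alpha}
\sum_{i=1}^N\alpha_i(y)p(y_i)=p(y)\quad\text{for all }p\in\mathcal P^n.
\end{equation}
Finally, \cite[Theorem~4.1]{HT} states that, for $e<1$, this operator maps into $\mathcal P^n(\mathbb R^m)$, is the identity there, and satisfies $\|\Pi_nf\|_{L^2}\le C_{\rm s}(n)\|f\|_{L^\infty}$.

\section{Approximation from the snapshot subspace}\label{sec:approx}

We give two independent arguments. The first applies to all sets of distinct points and leads to \eqref{eq:HTrate}. The second uses the MZ condition and leads to \eqref{eq:HTpoly} and \eqref{eq:HTpod}.

\subsection{Arbitrary snapshot point sets}

Fix $y\in(-1,1)$ and let
\[
B_i=A(y_i)^{-1}A(y).
\]
For an approximation $v$ of $x(y)$, the vector $B_i(x(y)-v)=A(y_i)^{-1}(b-A(y)v)$ is the preconditioned residual. The first lemma shows that one additional snapshot suffices to represent it.

\begin{lemma}\label{lem:span}
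Let $y_1,\dots,y_N$ be distinct and $1\le i\le N$. If $v\in V_{i-1}$, then $B_i(x(y)-v)\in V_i$.
\end{lemma}

\begin{proof}
First, $B_ix(y)=A(y_i)^{-1}b=x(y_i)$. For $j<i$, write $y=sy_i+(1-s)y_j$ with $s\in\mathbb R$. Then $A(y)=sA(y_i)+(1-s)A(y_j)$, and therefore
\[
B_ix(y_j)=s\,x(y_j)+(1-s)\,x(y_i)\in V_i.\qedhere
\]
\end{proof}

The second lemma is the classical estimate for a Richardson step, applied to our matrices.

\begin{lemma}\label{lem:step}
For each $i$ there is $\omega_i\in\mathbb R$ such that
\[
\|(I-\omega_iB_i)v\|_{A(y)}\le(1-r)\|v\|_{A(y)}\quad\text{for all }v\in\mathbb R^m.
\]
\end{lemma}

\begin{proof}
Put $\rho=1-r$. Since $A(y)B_i$ is symmetric, $B_i$ is self-adjoint in $(\cdot,\cdot)_{A(y)}$. It thus suffices to bound $|1-\omega_i\mu|$ for its eigenvalues $\mu$. If $v$ is a corresponding eigenvector, then $A(y)v=\mu A(y_i)v$, so
\[
\mu=\frac{1+y\lambda}{1+y_i\lambda}\quad\text{with}\quad\lambda=\frac{v^TA_1v}{v^TA_0v}\in[0,\rho].
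\]
The first quotient is monotone in $\lambda\in[0,\rho]$. Hence $\mu$ lies between $1$ and $t=(1+\rho y)/(1+\rho y_i)>0$. With $\omega_i=2/(1+t)$ we get
\[
|1-\omega_i\mu|\le\frac{|1-t|}{1+t}=\frac{\rho\,|y-y_i|}{2+\rho(y+y_i)}\le\rho,
\]
where the last step uses $|y-y_i|+|y+y_i|=2\max\{|y|,|y_i|\}\le2$.
\end{proof}

\subsection{Marcinkiewicz--Zygmund point sets}

For $\mathbb R^m$-valued $f$, set $\|f\|_D^2=\sum_iw_i\|f(y_i)\|_{A_0}^2$. Under Assumption~\ref{ass:weights}, both $\|f\|_D$ and $\|f\|_{L^2}$ are at most $\sqrt2\,\|f\|_{L^\infty}$. Applying \eqref{eq:e} to each coordinate in an $A_0$-orthonormal basis of $\mathbb R^m$ and summing gives
\begin{equation}\label{eq:MZ}
(1-e)\|q\|_{L^2}^2\le\|q\|_D^2\quad\text{for all }q\in\mathcal P^n(\mathbb R^m).
\end{equation}
The next lemma holds for every reduced subspace, and so serves both ROMs.

\begin{lemma}\label{lem:sampling}
Let $e<1$, let $V\subset\mathbb R^m$ be a subspace, and let $P$ be as in \eqref{eq:cea}. Then
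\[
\kappa^{-1}\|x-\tilde x_V\|_{L^2}\le\|x-q\|_{L^2}+\frac{\|Pq\|_D}{\sqrt{1-e}}\quad\text{for all }q\in\mathcal P^n(\mathbb R^m).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cea}, the left-hand side is at most $\|Px\|_{L^2}\le\|x-q\|_{L^2}+\|Pq\|_{L^2}$. Apply \eqref{eq:MZ} to the polynomial $Pq$.
\end{proof}

We need the operator $\Pi_n$ only because it occurs in the statement of \eqref{eq:HTpod}. Under Assumption~\ref{ass:weights}, choose a $(\cdot,\cdot)_D$-orthonormal basis $p_0,\dots,p_n$ of $\mathcal P^n$. Then the vectors $\eta_j=(\sqrt{w_i}\,p_j(y_i))_{i=1}^N$ are orthonormal in $\mathbb R^N$.

\begin{lemma}\label{lem:ls}
Let Assumption~\ref{ass:weights} hold, let $e<1$, and let $f:[-1,1]\to\mathbb R^m$ be continuous. Then
\begin{equation}\label{eq:ls}
\Pi_nf=\sum_{j=0}^np_j\sum_{i=1}^Nw_ip_j(y_i)f(y_i).
\end{equation}
Moreover, $\Pi_n$ is the identity on $\mathcal P^n(\mathbb R^m)$, and $\|\Pi_nf\|_{L^2}\le\sqrt{2/(1-e)}\,\|f\|_{L^\infty}$.
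\end{lemma}

\begin{proof}
With $\xi_i=\alpha_i(y)/\sqrt{w_i}$, condition \eqref{eq:alpha} reads $\eta_j^T\xi=p_j(y)$ for $0\le j\le n$. Its solution of least norm is $\xi=\sum_jp_j(y)\eta_j$, which gives \eqref{eq:ls}. Thus $\Pi_n$ is the orthogonal projection onto $\mathcal P^n(\mathbb R^m)$ with respect to $\|\cdot\|_D$. By \eqref{eq:MZ} and Bessel's inequality,
\[
(1-e)\|\Pi_nf\|_{L^2}^2\le\|\Pi_nf\|_D^2\le\|f\|_D^2\le2\|f\|_{L^\infty}^2.\qedhere
\]
\end{proof}

\begin{remark}
Lemma~\ref{lem:ls} contains \cite[Theorem~4.1]{HT} and removes the factor $\sqrt{n+1}$ from its stability constant. The last display is the standard stability argument for least squares, cf.\ \cite{CoDaLe,Gr,Ad}, and is not new. The three theorems below do not use it.
\end{remark}

\section{Error analysis}\label{sec:error}

We now prove \eqref{eq:HTrate}, \eqref{eq:HTpoly} and \eqref{eq:HTpod}, each in a stronger form. We begin with the main result, which requires no weights and no condition on the spacing of the points.

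\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:model} hold, let $y_1,\dots,y_N\in(-1,1)$ be distinct, and let $\tilde x$ be the Lagrange ROM. Then, for every $y\in(-1,1)$,
\begin{align}
\|x(y)-\tilde x(y)\|_{A(y)}&\le(1-r)^N\|x(y)\|_{A(y)},\label{eq:energy}\\
\|x(y)-\tilde x(y)\|_{A_0}&\le r^{-1}(1-r)^N\|x(0)\|_{A_0}.\label{eq:A0}
\end{align}
\end{theorem}

\begin{proof}
Fix $y$, take $\omega_i$ from Lemma~\ref{lem:step}, and define
\[
v_0=0,\qquad v_i=v_{i-1}+\omega_iB_i(x(y)-v_{i-1})\quad\text{for }i=1,\dots,N.
\]
By Lemma~\ref{lem:span} and induction, $v_i\in V_i$. Since $x(y)-v_i=(I-\omega_iB_i)(x(y)-v_{i-1})$, Lemma~\ref{lem:step} gives $\|x(y)-v_N\|_{A(y)}\le(1-r)^N\|x(y)\|_{A(y)}$. Now \eqref{eq:energy} follows from \eqref{eq:best}.

To change the norm, use $b=A_0x(0)$ and \eqref{eq:equiv} to obtain
\[
\|x(y)\|_{A(y)}^2=(x(0),x(y))_{A_0}\le r^{-1/2}\|x(0)\|_{A_0}\|x(y)\|_{A(y)}.
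\]
Hence $\|x(y)\|_{A(y)}\le r^{-1/2}\|x(0)\|_{A_0}$. Inserting this in \eqref{eq:energy} and applying \eqref{eq:equiv} on the left gives \eqref{eq:A0}.
\end{proof}

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:L2}
\|x-\tilde x\|_{L^2}\le\frac{\sqrt2}{r}(1-r)^N\|x(0)\|_{A_0}.
\end{equation}
In particular, \eqref{eq:HTrate} holds for all $0\le n\le N-1$ and $0\le\delta<1$.
\end{corollary}

\begin{proof}
Square \eqref{eq:A0} and integrate to get \eqref{eq:L2}. Since $\kappa\ge1$, $r<1$ and $n+1\le N$, the right-hand side of \eqref{eq:L2} is at most that of \eqref{eq:HTrate}.
\end{proof}

Assumption~\ref{ass:weights} forces $n\le N-1$, so this proves both \cite[Corollary~5.1]{HT} and \cite[Corollary~5.2]{HT}. The exponent $N$, obtained there for Gaussian points, is valid for every set of distinct points, and the bound holds uniformly in $y$.

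The estimate by the best polynomial approximation error is a direct consequence of Lemma~\ref{lem:sampling}.

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{ass:model} and~\ref{ass:weights} hold, and let $e<1$. Then the Lagrange ROM satisfies
\[
\|x-\tilde x\|_{L^2}\le\kappa\bigg(\sqrt2+\sqrt{\frac2{1-e}}\,\bigg)\min_{q\in\mathcal P^n(\mathbb R^m)}\|x-q\|_{L^\infty}.
\]
\end{theorem}

\begin{proof}
Take $V=V_N$ in Lemma~\ref{lem:sampling}. Since $Px(y_i)=0$ for all $i$,
\[
\|Pq\|_D=\|P(q-x)\|_D\le\sqrt2\,\|x-q\|_{L^\infty}.
\]
Also $\|x-q\|_{L^2}\le\sqrt2\,\|x-q\|_{L^\infty}$. Minimise over $q$.
\end{proof}

This is \eqref{eq:HTpoly} with $C_{\rm s}(n)$ divided by $\sqrt{n+1}$.

\subsection{Error estimate for the POD method}

For the POD subspace, $P$ need not annihilate the snapshots. It does annihilate $\tilde X_k$, and this is enough to bound the last term in Lemma~\ref{lem:sampling}.

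\begin{theorem}\label{thm:pod}
Let Assumptions~\ref{ass:model} and~\ref{ass:weights} hold, let $e<1$, and let $V_{\rm POD}$ be defined with the same weights as $e$. Then
\[
\kappa^{-1}\|x-\tilde x_{\rm POD}\|_{L^2}\le\|x-\Pi_nx\|_{L^2}+\sqrt{\frac{n+1}{1-e}}\;\sigma_{k+1}.
\]
\end{theorem}

\begin{proof}
Take $V=V_{\rm POD}$ and $q=\Pi_nx$ in Lemma~\ref{lem:sampling}. By \eqref{eq:ls}, $q=\sum_jp_j\tilde X\eta_j$. The orthonormality of the $p_j$, the identity $P\tilde X_k=0$, and \eqref{eq:sigma} give
\[
\|Pq\|_D^2=\sum_{j=0}^n\|P(\tilde X-\tilde X_k)\eta_j\|_{A_0}^2\le(n+1)\,\sigma_{k+1}^2.\qedhere
\]
\end{proof}

This is \eqref{eq:HTpod} with the right-hand side divided by $\sqrt2$.

\begin{remark}
The first term in Theorem~\ref{thm:pod} can be bounded by the usual Neumann series argument, see, e.g., \cite[Section~3]{BaCo}. The matrix $M=A_0^{-1}A_1$ has $A_0$-norm at most $1-r$, and $x(y)=\sum_{j\ge0}(-yM)^jx(0)$. Let $q$ be the sum of the terms with $j\le n$. Then $\|x-q\|_{L^\infty}\le r^{-1}(1-r)^{n+1}\|x(0)\|_{A_0}$. By Lemma~\ref{lem:ls}, $x-\Pi_nx=(I-\Pi_n)(x-q)$ and
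\[
\|x-\Pi_nx\|_{L^2}\le\bigg(\sqrt2+\sqrt{\frac2{1-e}}\,\bigg)\frac{(1-r)^{n+1}}{r}\,\|x(0)\|_{A_0}.
\]
\end{remark}

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{ass:model}, the convergence of the Lagrange ROM follows from two facts. A Richardson step preconditioned at a new snapshot point stays in the enlarged snapshot subspace, and it multiplies the energy error by at most $1-r$. This proves the main estimate of \cite{HT} with an exponential rate for all sets of distinct points. Their best approximation and POD estimates follow from Lemma~\ref{lem:sampling}. These two results retain the MZ condition, and we make no claim about POD for point sets that violate it. Lemma~\ref{lem:span} uses that $y$ lies on the line through any two snapshot points, so the Richardson argument does not carry over directly to several parameters.

\begin{thebibliography}{99}

\bibitem{Ad} B.~Adcock. Optimal sampling for least-squares approximation. arXiv:2409.02342, 2024.

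\bibitem{BaCo} M.~Bachmayr and A.~Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. arXiv:1502.03117, 2015.

\bibitem{BeRe} B.~Beckermann and L.~Reichel. Error estimates and evaluation of matrix functions via the Faber transform. \emph{SIAM J. Numer. Anal.}, 47:3849--3883, 2009.

\bibitem{CoDaLe} A.~Cohen, M.~A. Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13:819--834, 2013.

\bibitem{CoDe} A.~Cohen and R.~DeVore. Approximation of high-dimensional parametric PDEs. \emph{Acta Numer.}, 24:1--159, 2015.

\bibitem{CoMi} A.~Cohen and G.~Migliorati. Multivariate approximation in downward closed polynomial spaces. arXiv:1612.06690, 2016.

\bibitem{DaHo} T.~Danczul and C.~Hofreither. On rational Krylov and reduced basis methods for fractional diffusion. arXiv:2102.13540, 2021.

\bibitem{Gr} K.~Gr\"ochenig. Sampling, Marcinkiewicz--Zygmund inequalities, approximation, and quadrature rules. arXiv:1909.07752, 2019.

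\bibitem{GuZhLi} G.-D. Gu, X.-L. Zhou, and L.~Lin. A flexible preconditioned Arnoldi method for shifted linear systems. \emph{J. Comput. Math.}, 25:522--530, 2007.

\bibitem{Gu} S.~G\"uttel. Rational Krylov approximation of matrix functions: numerical methods and optimal pole selection. \emph{GAMM-Mitt.}, 36:8--31, 2013.

\bibitem{HT} A.~Hannukainen and V.~Toresen. A priori error analysis for one-parameter Lagrange and POD reduced order methods. arXiv:2609.34865, 2026.

\bibitem{KaVo} M.~Kahlbacher and S.~Volkwein. Galerkin proper orthogonal decomposition methods for parameter dependent elliptic systems. \emph{Discuss. Math. Differ. Incl. Control Optim.}, 27:95--117, 2007.

\bibitem{KnLa} A.~V. Knyazev and I.~Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 29:1267--1280, 2007.

\bibitem{LiZiZu} Y.~Li, L.~T. Zikatanov, and C.~Zuo. Reduced Krylov basis methods for parametric partial differential equations. arXiv:2405.07139, 2024.

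\bibitem{MaPaTu} Y.~Maday, A.~T. Patera, and G.~Turinici. Global a priori convergence theory for reduced-basis approximations of single-parameter symmetric coercive elliptic partial differential equations. \emph{C. R. Math.}, 335:289--294, 2002.

\bibitem{RiScZw} C.~Rieger, R.~Schaback, and B.~Zwicknagl. Sampling and stability. In \emph{Mathematical Methods for Curves and Surfaces}, Lecture Notes in Comput. Sci. 5862. Springer, 2010.

\bibitem{Saad} Y.~Saad. \emph{Iterative Methods for Sparse Linear Systems}. SIAM, second edition, 2003.

\bibitem{SaBaKi} A.~K. Saibaba, T.~Bakhos, and P.~K. Kitanidis. A flexible Krylov solver for shifted systems with application to oscillatory hydraulic tomography. arXiv:1212.3660, 2012.

\end{thebibliography}

\end{document}
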